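\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Optimal Partitions of Information: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We give a short proof of the partition theorem of Malamud, Cieslak and Schrimpf. With a continuous state and finitely many signals, some optimal information design is a partition, and for analytic payoffs in generic position all optimal designs are partitions. Both assertions follow from one exchange of probability between two signals that leaves the receivers' actions unchanged. We then turn to the theorem those authors state for infinitely many signals. Its claim that randomization is unnecessary is false, as we show by an example with polynomial payoffs. Its optimal transport conditions are correct, and we derive them directly for every optimal design.
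\end{abstract}

\section{Introduction}

This paper concerns Bayesian persuasion in the sense of \citet{KG}, with a state that has a density on $\R^L$ and actions that range over $\R^M$. \citet{MCS}, henceforth MCS, build their analysis of this problem on a partition theorem, their Theorem~8. It says that a sender limited to $K$ signals never needs to randomize, and that under analyticity and a genericity condition every randomized design is suboptimal.

We first prove both parts of this theorem (Theorem~\ref{main}). The idea is to hold the actions fixed. Two signals that are sent in the same states can trade probability in infinitely many independent ways, while keeping the two actions in place imposes only $2M$ linear equations. Such a trade can be run in either direction, so at an optimum it does not change welfare. Hence an extreme optimal design has no overlapping signals. For the same reason, an overlap in any optimal design forces a linear relation between the payoffs, which genericity excludes.

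We next consider unrestricted signals. Theorem~14 of MCS asserts that a deterministic optimum still exists, and that optimal designs minimize a cost of information transport. That theorem cannot be proved as stated: the first assertion is false (Example~\ref{random}), and an accompanying Lipschitz claim needs an additional hypothesis (Example~\ref{lip}). Theorem~\ref{transport} is a corrected version.

\medskip
MCS prove the second part of their partition theorem by differentiating the equilibrium with respect to the design and expanding welfare. For the first part they indicate an approximation by generic analytic payoffs, a step that needs further argument because weak limits of partitions can randomize. \citet{MS} take the same route. The shortest other route we know to the first part is to prove that an optimum exists and then invoke a purification theorem, such as that of \citet{DWW}, a consequence of Lyapunov's convexity theorem. \citet{Zeng} develops purification for persuasion, and \citet{CHLS} do so for mechanism design. Purification does not give the second part.

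Our exchange is the extreme point argument of \citet{Karlin} and of the proof of Lyapunov's theorem by \citet{Lin}, and we claim no novelty for that device. The simplification comes from applying it directly to the set of optimal designs, where the same step also yields the second part by linear algebra. The whole theorem then takes about as much work as existence and purification alone. It needs no implicit function theorem, no expansion, no approximation of payoffs and no purification theorem. For related uses of compactness and extreme points when only posterior means matter, see \citet{LSZ} and \citet{KMSW}.

Finally, \citet[Example~3]{KCW22} already showed that randomization can be necessary with an atomless prior and a continuum of actions. Our example exhibits this under all the hypotheses of MCS, including analyticity and genericity. Transport conditions were obtained for a quadratic problem by \citet{KX}, whose idea of moving a small amount of mass is used both by MCS and here. \citet{KCW23} obtain such conditions by duality for one-dimensional actions. \citet{KS} prove that deterministic optima do exist for nondegenerate quadratic functions of the posterior mean.

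\section{The Model}

The state $\omega$ takes values in an open set $\Omega\subset\R^L$, and its law $\mu_0$ has a positive density. The receivers choose a profile $a\in\R^M$. Their marginal utilities form a vector $G(a,\omega)\in\R^M$, and the sender's payoff is $W(a,\omega)$. Both functions are continuous, and continuously differentiable in $a$. We write $\mu(h)=\int h\,d\mu$.

\subsection{The Receivers}

Receivers with posterior $\mu$ play the profile $a(\mu)$ that solves $\mu(G(a,\cdot))=0$.

\begin{assumption}\label{mono}
For some $\eps\in(0,1]$ and all $a,\omega,z$, we have $z^\top D_aG(a,\omega)z\le-\eps|z|^2$ and $\|D_aG(a,\omega)\|\le1/\eps$.
\end{assumption}

The map $a\mapsto a+\eps^3G(a,\omega)$ is then a contraction with constant $\sqrt{1-\eps^4}$. So $G(\cdot,\omega)$ has a unique zero $a_*(\omega)$, and $|G(a,\omega)|\le|a-a_*(\omega)|/\eps$. Averaging these contractions shows that $a(\mu)$ exists and is unique whenever $\mu(|a_*|)<\infty$. It is measurable in $\mu$, being the limit of the iterates. Monotonicity gives
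\begin{equation}\label{stab}
\eps\,|a(\mu)-b|\le|\mu(G(b,\cdot))|\qquad\text{for all }b\in\R^M.
\end{equation}
Taking $b=0$, we obtain
\begin{equation}\label{size}
|a(\mu)|^2\le\kappa\,\mu(|a_*|^2)
\end{equation}
with $\kappa=\eps^{-4}$. Fix any $\kappa\ge1$ for which \eqref{size} holds for all $\mu$. When actions are posterior moments, $\kappa=1$ will do.

\subsection{The Sender's Problem}

\begin{assumption}\label{growth}
There are a Borel function $g\ge|a_*|^2$ and a convex increasing function $f\ge1$ such that $|W(a,\omega)|+|D_aW(a,\omega)|\le g(\omega)f(|a|^2)$, and $Y=gf(\kappa g)$ is $\mu_0$-integrable.
\end{assumption}

Any signal induces a random action $A$, which is square integrable by \eqref{size} and satisfies
\begin{equation}\label{obey}
E[G(A,\omega)\mid A]=0.
\end{equation}
Conversely, if such an $A$ is announced, the receivers play it. Like MCS, we therefore identify signals that induce the same action, and we allow signals to go unused.

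\begin{definition}
A \emph{design} is a joint law of $(A,\omega)$ that satisfies $\omega\sim\mu_0$, $E|A|^2<\infty$ and \eqref{obey}. Its \emph{welfare} is $E[W(A,\omega)]$. Let $\Gamma_\infty$ be the set of all designs, $\Gamma_K$ the set of those in which $A$ takes at most $K$ values, and $v_K$ the supremum of welfare on $\Gamma_K$. A design with finitely many actions is a \emph{partition} if $A$ is almost surely a function of $\omega$.
\end{definition}

\begin{lemma}\label{compact}
For $1\le K\le\infty$, the set $\Gamma_K$ is nonempty and weakly compact, and welfare is continuous on it. In particular, $v_K$ is attained.
\end{lemma}

We say that $W,G$ are in \emph{generic position} if, whenever $a\ne b$, the function $W(a,\cdot)-W(b,\cdot)$ is not a linear combination of the coordinates of $G(a,\cdot)$ and $G(b,\cdot)$. We can now state the main result.

\begin{theorem}[Partition theorem]\label{main}
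Let $K<\infty$.
\begin{itemize}
\item[(i)] Some optimal design in $\Gamma_K$ is a partition.
\item[(ii)] Suppose that $\Omega$ is connected and that $W,G$ are real analytic in $\omega$ and in generic position. Then every optimal design in $\Gamma_K$ is a partition.
\end{itemize}
\end{theorem}

The complete proof is in Appendix~\ref{finite}. Let $\pi_k(\omega)$ be the probability of signal $k$ in state $\omega$. We move the amount $\pi_k\pi_lh$ from signal $l$ to signal $k$, with $h$ chosen so that neither action changes. The weight $\pi_k\pi_l$ confines the trade to states where both signals are sent, and it keeps all probabilities nonnegative when $|h|\le1$.

Our hypotheses spell out three things that MCS use in their proofs but do not list.
\begin{itemize}
\item They state the upper bound on $D_aG$ for its quadratic form, and use it as a norm bound in proving their Lemma~3 and Theorem~14.
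\item Their Proposition~7, on zeros of analytic functions, requires $\Omega$ to be connected. Without this, (ii) is false (Example~\ref{conn}).
\item They assume $E[g^2f(g)]<\infty$ and carry out their estimates with $\kappa=1$. Their condition implies ours when $\kappa=1$, and for every $\kappa$ when $f$ is a polynomial. In general the factor $\kappa$ cannot be omitted, since there may then be no optimum at all (Example~\ref{kappa}).
\end{itemize}
We use the factor $\kappa$ only to obtain some optimum. Under the moment condition exactly as MCS print it, our proof gives (i) and (ii) whenever an optimum exists. We do not need their assumption that $g$ has compact sublevel sets.

\section{Unrestricted Signals and the Cost of Information Transport}

Given a design, let $\nu$ be the law of $A$ and let $\mu_b$ be the law of $\omega$ given $A=b$. MCS define the multiplier and the transport cost by
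\begin{align*}
x(b)^\top&=\mu_b(D_aW(b,\cdot))\,\bigl[\mu_b(D_aG(b,\cdot))\bigr]^{-1},\\
c(b,\omega)&=W(a_*(\omega),\omega)-W(b,\omega)+x(b)^\top G(b,\omega).
\end{align*}
By Assumption~\ref{mono}, the inverse exists and has norm at most $1/\eps$. These formulas determine $x(b)$ only for $\nu$-almost every $b$. Accordingly, we take the set of actions in use to be a set of full $\nu$-measure.

\begin{theorem}\label{transport}
An optimal design in $\Gamma_\infty$ exists, and $v_K\to v_\infty$ as $K\to\infty$. Moreover, for $K\le\infty$, every optimal design in $\Gamma_K$ has the following properties.
\begin{itemize}
\item[(a)] There is a Borel set $\Xi$ with $\nu(\Xi)=1$ such that, almost surely,
\[
c(A,\omega)=\phi(\omega),\qquad\text{where }\phi(\omega)=\inf_{b\in\Xi}c(b,\omega).
\]
\item[(b)] If $K=\infty$, then $c(A,\omega)\le0$ almost surely, and
\[
E[W(a_*(\omega),\omega)-W(A,\omega)]=E[\phi(\omega)].
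\]
\item[(c)] Suppose that $a_*$ is bounded and that $W,G$ are Lipschitz on $U\times\Omega$ for every ball $U$. Then, for a suitable version of $x$, one can take $\Xi$ to be the support of $\nu$, and $\phi$ is Lipschitz.
\end{itemize}
\end{theorem}

Thus each state is sent to a cheapest action among those in use, and with unrestricted signals this costs no more than disclosing the state. For finite $K$, part (a) is the local optimality condition in Theorem~9 of MCS. Theorems~\ref{main} and~\ref{transport} together show that finite partitions come arbitrarily close to the unrestricted value. The next section shows that no deterministic signal need attain it.

\section{Examples}

Each example has one receiver, with utility $-\frac12(a-a_*(\omega))^\top Q(\omega)(a-a_*(\omega))$, so that $G=Q(a_*-a)$. Each satisfies the standing assumptions of MCS as printed.

\begin{example}[Randomization is necessary when $K=\infty$]\label{random}
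Let $\omega=Z+\xi$, where $Z$ is standard normal and $\xi$ is an independent fair sign. Let
\[
G(a,\omega)=\omega-a,\qquad W(a,\omega)=-\bigl((\omega-a)^2-1\bigr)^2.
\]
The assumptions hold with $\kappa=1$, $g=1+\omega^4$ and $f(s)=C(1+s)^2$ for a large $C$. The payoffs are in generic position, since $W(a,\cdot)-W(b,\cdot)$ is a cubic with leading coefficient $4(a-b)$.

The choice $A=Z$ satisfies \eqref{obey} and has welfare $0$, the largest possible. So $\omega-A=\pm1$ in every optimal design. By \eqref{obey}, the two signs are equally likely given $A$, so $\omega-A$ is a fair sign independent of $A$. Therefore
\[
E[e^{itA}]\cos t=E[e^{it\omega}]=e^{-t^2/2}\cos t,
\]
and $A$ is standard normal. The optimal design is thus unique, and Bayes' rule gives
\[
P(A=\omega-1\mid\omega)=\frac1{1+e^{-2\omega}}\in(0,1).
\]
A deterministic signal would make $A$ a function of $\omega$, so none is optimal.
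\end{example}

This contradicts the first assertion of Theorem~14 of MCS, and of Theorem~1 of \citet{MS}. The proof in MCS extracts an $L^2$-convergent subsequence from the optimal $K$-signal maps on the ground that they are bounded. Boundedness gives only weak convergence.

\begin{example}[The cost need not be Lipschitz]\label{lip}
Let $\omega$ be standard normal, $G=\omega-a$ and $W=-a^2$. The only optimum is $A=0$. Then $x(0)=0$ and $c(A,\omega)=-\omega^2$.
\end{example}

\begin{example}[Connectedness]\label{conn}
Let $\omega$ be uniform on $(-3,-2)\cup(-\frac32,\frac32)\cup(2,3)$. On the outer intervals let $G=\omega-a$ and $W=-(a-\operatorname{sign}\omega)^2$. On the middle one let $G=-a$ and $W=0$. We can take $f$ affine and $g$ growing logarithmically at the boundary. For $a\ne b$, the function $W(a,\cdot)-W(b,\cdot)$ takes two different constant values on the outer intervals. No affine function does so, and generic position follows.

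Now announce the sign of $\omega$ on the outer intervals, and a fair random sign on the middle one. The induced actions are $\pm1$ and welfare is $0$. This design is optimal in $\Gamma_2$ and is not a partition.
\end{example}

\begin{example}[The factor $\kappa$]\label{kappa}
Let $\omega=(r,\theta)$ be standard normal in $\R^2$. Put $s=\sin\theta$ and
\[
a_*=r\begin{pmatrix}1\\ s\end{pmatrix},\qquad Q=\begin{pmatrix}1&2s\\2s&5\end{pmatrix},\qquad W=e^{|a|^2/5}.
\]
The eigenvalues of $Q$ lie in $[\frac16,6]$. The growth bound holds with $g=1+2r^2+\theta^2$ and $f(u)=2(1+u)e^{u/5}$, and $E[g^2f(g)]<\infty$.

Announce whether $r>n$. On that event the first coordinate of the action is
\[
(1+2E[s^2])\,E[r\mid r>n]=(2-e^{-2})\,E[r\mid r>n]>\sqrt3\,n.
\]
Welfare is therefore at least $P(r>n)e^{3n^2/5}$, which tends to infinity. Each design in $\Gamma_2$ has finite welfare, so none is optimal.
\end{example}

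\appendix

\section{Finitely Many Signals: Proofs}\label{finite}

\begin{proof}[Proof of Lemma~\ref{compact}]
The constant action $a(\mu_0)$ gives a design in $\Gamma_1$. For any design, put $\bar g=E[g\mid A]$. Then $|A|^2\le\kappa\bar g$ by \eqref{size} and \eqref{obey}. So $A$ and $G(A,\omega)$ are bounded in $L^2$, uniformly over designs. The function $\psi(s)=sf(\kappa s)$ is convex and increasing, so Jensen's inequality gives
\[
|W(A,\omega)|\le gf(\kappa\bar g)\le\psi(g)+\psi(\bar g)\le Y+E[Y\mid A].
\]
Conditional expectations of a fixed integrable variable are uniformly integrable. Hence $W(A,\omega)$, like $G(A,\omega)$, is uniformly integrable over all designs.

The law of $\omega$ is fixed and $E|A|^2$ is bounded. By Prokhorov's theorem, every sequence in $\Gamma_K$ therefore has a weakly convergent subsequence. The limit has $\omega\sim\mu_0$ and $E|A|^2<\infty$. By uniform integrability, welfare converges, and the identity $E[\varphi(A)G(A,\omega)]=0$ passes to the limit for each bounded continuous $\varphi$. This is \eqref{obey}. Finally, if $K<\infty$ and the limit law of $A$ had $K+1$ support points, then $K+1$ disjoint open sets would eventually all have positive probability, which is impossible.
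\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Take any optimal design. Let $a_1,\dots,a_J$ be its distinct actions, where $J\le K$. The functions $G_k=G(a_k,\cdot)$ and $W_k=W(a_k,\cdot)$ are integrable. In terms of $\pi_k(\omega)=P(A=a_k\mid\omega)$, the optimal designs that use only these actions form the set
\[
\mathcal C=\Bigl\{\pi\in L^\infty(\mu_0)^J:\ \pi_k\ge0,\ \ \sum_k\pi_k=1,\ \ E[\pi_kG_k]=0,\ \ \sum_kE[\pi_kW_k]=v_K\Bigr\}.
\]

\emph{The exchange.} Fix $\pi\in\mathcal C$ and $k\ne l$, and put $q=\pi_k\pi_l$. Let $H$ be the space of all $h\in L^\infty(\mu_0)$ that solve the $2M$ linear equations
\begin{equation}\label{eqs}
E[qhG_k]=0,\qquad E[qhG_l]=0.
\end{equation}
For $h\in H$ with $|h|\le1$, define $\pi^\pm$ by replacing $(\pi_k,\pi_l)$ with $(\pi_k\pm qh,\ \pi_l\mp qh)$. Since $q\le\min(\pi_k,\pi_l)$ and \eqref{eqs} holds, both are designs in $\Gamma_K$. Their welfares are $v_K\pm E[qh(W_k-W_l)]$, and neither exceeds $v_K$. Therefore
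\begin{equation}\label{swap}
\pi^\pm\in\mathcal C\qquad\text{and}\qquad E[qh(W_k-W_l)]=0.
\end{equation}
Note that $\pi$ is a partition exactly when $q=0$ almost surely for every pair $k\ne l$.

\emph{Part (i).} The set $\mathcal C$ is nonempty and convex, and it is weak$^*$ compact by the Banach--Alaoglu theorem. By the Krein--Milman theorem, such a set has an extreme point $\pi$. Since $\pi=(\pi^++\pi^-)/2$, \eqref{swap} gives $qh=0$ for all $h\in H$. If $\{q>0\}$ had positive probability, we could cut it into $2M+1$ sets of positive probability, because $\mu_0$ has a density. Some nonzero linear combination $h$ of their indicators would solve the $2M$ equations \eqref{eqs}, and $qh\ne0$. So $q=0$.

\emph{Part (ii).} Let $\pi$ be the optimal design we started from. By \eqref{swap}, the functional $h\mapsto E[qh(W_k-W_l)]$ vanishes on the common kernel of the $2M$ functionals in \eqref{eqs}. It is therefore a linear combination of them. That is, for some $y,z\in\R^M$,
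\[
q\,\bigl(W_k-W_l-y^\top G_k-z^\top G_l\bigr)=0\quad\text{almost surely.}
\]
The function in parentheses is real analytic, and by generic position it is not identically zero. On a connected open set, the zeros of such a function have Lebesgue measure zero \citep[a classical fact; see][]{Mit}. So $q=0$.
\end{proof}

\section{Unrestricted Signals: Proofs}

For a finite nonzero measure $\mu\ge0$ with $\mu(g)<\infty$, let $a(\mu)$ be the action at the normalized measure, and put $V(\mu)=\mu(W(a(\mu),\cdot))$. Fix a design, and write
\[
\ell_b=W(b,\cdot)-x(b)^\top G(b,\cdot),\qquad\text{so that}\qquad c(b,\omega)=W(a_*(\omega),\omega)-\ell_b(\omega).
\]
We consider only those $b$ with $\mu_b(g)<\infty$ and $a(\mu_b)=b$. They form a Borel set of full $\nu$-measure.

\begin{lemma}\label{env}
Suppose that $\mu_b(g)\le n$. Let $\sigma$ be a signed measure on $\{g\le n\}$, of total variation at most $2$, with $\mu_b+\sigma\ge0$. Then
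\[
\frac{V(\mu_b+t\sigma)-V(\mu_b)}{t}\longrightarrow\sigma(\ell_b)\qquad\text{as }t\downarrow0.
\]
For each $n$, the quotient is bounded uniformly in $b$, $\sigma$ and $t\in(0,\frac12]$.
\end{lemma}

\begin{proof}
Put $b_t=a(\mu_b+t\sigma)$. The measure $\mu_b+t\sigma$ has mass at least $1-t\ge\frac12$, and $|b|^2\le\kappa n$. So \eqref{stab} gives $|b_t-b|\le2t|\sigma(G(b,\cdot))|/\eps\le C_nt$, with $C_n$ independent of $b$, $\sigma$ and $t$. We have
\begin{align*}
V(\mu_b+t\sigma)-V(\mu_b)&=\mu_b\bigl(W(b_t,\cdot)-W(b,\cdot)\bigr)+t\,\sigma(W(b_t,\cdot)),\\
0&=\mu_b\bigl(G(b_t,\cdot)-G(b,\cdot)\bigr)+t\,\sigma(G(b_t,\cdot)).
\end{align*}
The first line and Assumption~\ref{growth} give the uniform bound. Now subtract $x(b)^\top$ times the second line from the first. The function $u\mapsto\mu_b(W(u,\cdot)-x(b)^\top G(u,\cdot))$ is differentiable by dominated convergence, and its derivative at $b$ is zero by the definition of $x(b)$. So the $\mu_b$-terms contribute $o(t)$. The $\sigma$-terms contribute $t\sigma(\ell_b)+o(t)$.
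\end{proof}

\begin{proof}[Proof of Theorem~\ref{transport}]
Existence is part of Lemma~\ref{compact}. To see that $v_K\to v_\infty$, take an optimal design $(A,\omega)$ in $\Gamma_\infty$ and a refining sequence of finite partitions of $\R^M$ that generates the Borel sets. Let $S_j$ be the cell of the $j$th partition that contains $A$, and let $A_j$ be the action induced by announcing $S_j$. We use the orthogonality argument of \citet{Cea}. Since $E[G(A,\omega)\mid A]=0$ and $E[G(A_j,\omega)\mid S_j]=0$,
\begin{align*}
\eps E|A-A_j|^2&\le E\bigl[(A-A_j)^\top\bigl(G(A_j,\omega)-G(A,\omega)\bigr)\bigr]\\
&=E\bigl[(A-E[A\mid S_j])^\top G(A_j,\omega)\bigr].
\end{align*}
This tends to zero, because $E[A\mid S_j]\to A$ in $L^2$ and $G(A_j,\omega)$ is bounded in $L^2$. By Lemma~\ref{compact}, the welfare of $(A_j,\omega)$ tends to $v_\infty$. As $v_K$ is nondecreasing and at most $v_\infty$, the claim follows.

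\emph{Part (a).} Let $A'$ have law $\nu$ and be independent of $(A,\omega)$. Consider the event
\[
B=\bigl\{\ell_{A'}(\omega)>\ell_A(\omega),\ \ g(\omega)\le n,\ \ \mu_A(g)\le n,\ \ \mu_{A'}(g)\le n\bigr\}.
\]
On $B$, announce $A'$ with probability $t$. In all other cases announce $A$. This uses no new messages, so the receivers' response to it is a design in $\Gamma_K$. The joint law of the message and the state is $\nu(db)\,(\mu_b+t\sigma_b)(d\omega)$, where
\[
\sigma_b(D)=P(B,\ \omega\in D\mid A'=b)-P(B,\ \omega\in D\mid A=b).
\]
Welfare is thus $\int V(\mu_b+t\sigma_b)\,\nu(db)$, and it is largest at $t=0$. If $\mu_b(g)>n$, then $\sigma_b=0$. Otherwise Lemma~\ref{env} applies. Bounded convergence gives
\[
0\ge\int\sigma_b(\ell_b)\,\nu(db)=E\bigl[\mathbf 1_B\bigl(\ell_{A'}(\omega)-\ell_A(\omega)\bigr)\bigr],
\]
so $P(B)=0$. Let $n\to\infty$. By Fubini's theorem, there is a Borel set $\Xi$ of full $\nu$-measure, which we take inside the support of $\nu$, such that $c(A,\omega)\le c(b,\omega)$ almost surely for each $b\in\Xi$.

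The cost $c(b,\omega)$ is a continuous function of the pair $(b,x(b))$. So the infimum defining $\phi$ can be taken over a countable dense subset of $\{(b,x(b)):b\in\Xi\}$. Hence $\phi$ is Borel and $c(A,\omega)\le\phi(\omega)$ almost surely. Equality holds because $A\in\Xi$ almost surely.

\emph{Part (b).} Now let
\[
B=\bigl\{c(A,\omega)>0,\ \ g(\omega)\le n,\ \ \mu_A(g)\le n\bigr\}.
\]
On $B$, with probability $t$, disclose $\omega$ using a separate set of messages. With $\sigma_b(D)=-P(B,\ \omega\in D\mid A=b)$, welfare becomes
\[
\int V(\mu_b+t\sigma_b)\,\nu(db)+t\,E[\mathbf 1_BW(a_*(\omega),\omega)].
\]
By Lemma~\ref{env}, its right derivative at $0$ is $E[\mathbf 1_Bc(A,\omega)]$. Optimality forces $P(B)=0$ for every $n$, so $c(A,\omega)\le0$. By \eqref{obey},
\[
\mu_b(c(b,\cdot))=E[W(a_*(\omega),\omega)-W(A,\omega)\mid A=b].
\]
Both payoffs on the right are integrable, and $c(A,\omega)$ has one sign. We may therefore integrate over $b$, and part (a) gives the stated identity.

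\emph{Part (c).} By \eqref{size}, the support of $\nu$ is bounded. So $D_aW$ is bounded on $\Xi\times\Omega$, and $x$ is bounded on $\Xi$. The set $\Xi$ is dense in the support. At each remaining point $b$ of the support, we can thus choose $x(b)$ so that $(b,x(b))$ lies in the closure of the graph of $x$ over $\Xi$; the lexicographically smallest choice is Borel. This changes $x$ only on a null set, and adding these points to $\Xi$ does not change $\phi$.

By \eqref{stab}, we have $\eps|a_*(\omega')-a_*(\omega)|\le|G(a_*(\omega),\omega')-G(a_*(\omega),\omega)|$, so $a_*$ is Lipschitz. The functions $c(b,\cdot)$ therefore have a common bound at any fixed state and a common Lipschitz constant. Their infimum $\phi$ is then finite and Lipschitz.
\end{proof}

\end{document}
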